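# A Sharp Computational Threshold for Ultra-High Dimensional Partially Linear Single-Index Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a sparse partially linear single-index quantile model can be fitted in polynomial time, with no initial estimator and no symmetry of the design. For an unknown increasing link, the answer depends on three numbers: the ratio $\kappa$ of the largest to the smallest slope of the link, the corresponding ratio $\gamma$ for the conditional density of the response, and the correlation ratio $\rho$ of the linear covariates on the index covariates. Put

$$
\Lambda=\gamma\cdot\frac{1+\rho}{1-\rho}\cdot\left(\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}\right)^2 .
$$

With $s$ relevant covariates among $d$, exhaustive search attains squared error of order $s\log d/n+n^{-2/3}$ for every $\Lambda$. We prove three further results. (a) If $\Lambda<1$, a polynomial-time algorithm started at zero attains the same rate, and it selects the true variables under a minimal signal condition. (b) If $\Lambda>1$, efficient statistical query algorithms and low-degree tests need $\min(s^4,d^2)$ observations in the worst case, up to logarithmic factors, even when the link is known. (c) For any $\kappa,\gamma>1$, the exponents in (b) grow without bound as $\rho\to1$. Neither the linear nor the single-index component has such a gap by itself. The case $\gamma=1$ gives the exact threshold for mean regression.

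**Keywords:** Global convergence, heterogeneity, low-degree tests, semiparametric model, statistical queries, variable selection.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) is used for high-dimensional data largely because it lets the error distribution vary with the covariates. To allow nonlinear effects as well, one can give the $\tau$-th conditional quantile the partially linear single-index form of Carroll et al. (1997),

$$
\mathcal Q_\tau(y\mid \mathbf z,\mathbf x)=\eta_0(\mathbf z^{\mathrm T}\boldsymbol\beta_0)+\mathbf x^{\mathrm T}\boldsymbol\alpha_0 . \tag{1}
$$

Here $\mathbf z\in\mathbb R^p$, $\mathbf x\in\mathbb R^q$, and the link $\eta_0$ is unknown. At most $s$ of the $d=p+q$ coefficients are nonzero.

Zhang, Lian and Yu (2020) studied (1) with both $p$ and $q$ exponentially large. They proved that a SCAD-penalized objective has a local minimizer with the oracle property, and they noted that its existence does not show how to find it. Their guarantee for a computable estimator needs $d=o(\sqrt n)$ and a starting value in a shrinking neighborhood of the truth, for which they appeal to ellipticity of the design. We ask whether such restrictions come from the analysis or from the model.

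Each half of (1) is tractable by itself. Sparse linear quantile regression is a convex problem (Belloni and Chernozhukov, 2011), and the loss remains convex when additive terms in known variables are included (Sherwood and Wang, 2016). For mean regression with a monotone link and no linear part, the Isotron converges from zero (Kalai and Sastry, 2009; Kakade et al., 2011). Rao et al. (2016) proposed a sparse version, and Dai et al. (2022) proved the error bound $s^{1/2}n^{-1/3}\log(np)$ for a related algorithm under nonsymmetric designs. With both parts present, Cui et al. (2024) developed estimation and testing for the mean model with $q$ fixed, again through a nonconvex objective.

Computational lower bounds for Gaussian single-index models are governed by the generative exponent (Damian et al., 2024; see Chen et al., 2026, for the sparse case). That exponent equals one for an increasing regression function, so this theory predicts no gap for either half of (1). We know of no earlier result that locates a computational boundary for their sum.

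We find this boundary exactly. With $\kappa,\gamma,\rho$ as defined in Section 2, it is the surface on which

$$
\Lambda=\Lambda(\kappa,\gamma,\rho)=\gamma\,\frac{1+\rho}{1-\rho}\left(\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}\right)^2 \tag{2}
$$

equals one. The three factors measure heterogeneity, dependence and nonlinearity. The model is identified on both sides of the surface, and exhaustive search has the same rate on both. For efficient statistical query algorithms, however, the required sample size jumps from about $s$ to at least about $s^4$ when $s^2\le p$.

The proof faces three difficulties. (i) The quantile score multiplies the fitting error by an unknown weight that depends on all covariates, so the linear part cannot be removed by projection. (ii) The scale of the index is not identified, so the usual contraction argument for hard thresholding is unavailable. (iii) A matching lower bound must cancel many moments while changing $\kappa$, $\gamma$ and $\rho$ by arbitrarily little.

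We handle (i) by a sharp quadratic inequality, and (ii) by bounding the cost of thresholding in terms of prediction error. For (iii) we start from the equality case of the same inequality and use a self-similar link. This moves the other moment conditions to scales at which they cost almost nothing.

Several ingredients are borrowed. The alternating update and the comparison through the inverse link come from the Isotron papers. Thresholding at an enlarged sparsity level follows Jain et al. (2014). Hiding a moment-matched distribution in an unknown direction is the method of Diakonikolas et al. (2017), applied to regression by Diakonikolas et al. (2019). Diakonikolas and Kane (2022) used covariate-dependent label noise to match moments.

Section 2 gives the conditions and the rate of exhaustive search. Section 3 presents the algorithm and both sides of the threshold. Section 4 discusses special cases, and Section 5 concludes. All lemmas and proofs are in the supplementary material that follows.

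## 2. Partially Linear Single-Index Quantile Regression with a Monotone Link

### 2.1 The Methodology

We observe $n$ independent copies of $(y,\mathbf w)$, where $\mathbf w=(\mathbf z,\mathbf x)$ and $d\ge2$. Write $\boldsymbol\theta=(\boldsymbol\beta,\boldsymbol\alpha)$ and

$$
m_{\boldsymbol\theta,\eta}(\mathbf w)=\eta(\mathbf z^{\mathrm T}\boldsymbol\beta)+\mathbf x^{\mathrm T}\boldsymbol\alpha,\qquad m_0=m_{\boldsymbol\theta_0,\eta_0}.
$$

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the $L_2$ norm of a scalar random variable.

Fix $\tau,\rho\in(0,1)$, $\kappa,\gamma,K\ge1$ and $f>0$. Positive constants $c,C$ depend only on these numbers and may change between occurrences. Put $a=\kappa^{-1/2}$ and

$$
\mathcal H=\Big\{\eta:\ |\eta(0)|\le K,\ \ a\le \frac{\eta(u)-\eta(u')}{u-u'}\le \frac1a\ \text{ for all }u\ne u'\Big\},
$$

$$
\Theta_k=\{\boldsymbol\theta\in\mathbb R^d:\|\boldsymbol\theta\|_0\le k,\ \|\boldsymbol\theta\|\le K\}.
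$$

Any increasing link with slope ratio at most $\kappa$ has slopes in $[a,1/a]$ after the index is rescaled. We therefore do not require $\boldsymbol\beta_0$ to have unit length.

Let $[t]$ be the point of $[-K,K]$ nearest to $t$, and define

$$
\psi(y,t)=I(y\le[t])-\tau+f\cdot(t-[t]),\qquad \ell(y,t)=\int_0^t\psi(y,u)\,du .
$$

The loss $\ell$ is convex in $t$. For $|t|\le K$ it is the check loss, up to a term free of $t$. Outside this interval it is quadratic. The empirical objective is

$$
R_n(\boldsymbol\theta,\eta)=\frac1n\sum_{i=1}^n\ell\big(y_i,m_{\boldsymbol\theta,\eta}(\mathbf w_i)\big). \tag{3}
$$

### 2.2 Exhaustive Estimator and Its Convergence Rate

Our assumptions are as follows.

**(C1)** $E\mathbf x=\mathbf 0$, and $E\exp\{(\mathbf v^{\mathrm T}\mathbf w)^2/K^2\}\le2$ for all unit vectors $\mathbf v$. The eigenvalues of $\operatorname{Cov}(\mathbf z)$ and $\operatorname{Cov}(\mathbf x)$ are at least $1/K$. Also $\boldsymbol\theta_0\in\Theta_s$ with $1\le s\le d$, and $|\mathbf z^{\mathrm T}\boldsymbol\beta_0|\le K$ almost surely.

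**(C2)** Almost surely, $|m_0(\mathbf w)|\le K$ and $P\{y\le m_0(\mathbf w)\mid\mathbf w\}=\tau$. On $[-K,K]$, the conditional law of $y$ given $\mathbf w$ has a density with values in $[f,\gamma f]$.

**(C3)** $\eta_0\in\mathcal H$.

**(C4)** $E\operatorname{Var}(\mathbf z^{\mathrm T}\mathbf v\mid\mathbf z^{\mathrm T}\boldsymbol\beta_0)\ge K^{-1}\min_t\|\mathbf v-t\boldsymbol\beta_0\|^2$ for all $\mathbf v\in\mathbb R^p$.

**(C5)** $\|E(\mathbf x^{\mathrm T}\mathbf v\mid\mathbf z)\|\le\rho\|\mathbf x^{\mathrm T}\mathbf v\|$ for all $\mathbf v\in\mathbb R^q$.

The design is unknown and need not be symmetric or continuous. The response needs no moments. Condition (C4) is the usual identifiability condition for an index. Condition (C5) says that $E\operatorname{Cov}(\mathbf x\mid\mathbf z)\succeq(1-\rho^2)\operatorname{Cov}(\mathbf x)$, a quantitative form of the condition of Robinson (1988).

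Unlike Zhang, Lian and Yu (2020), we take the link to be monotone and the range of the true index to be fixed. We also bound the density over the whole range of the quantile function. Theorem 3 shows that some bounds on $\kappa$ and $\gamma$ are unavoidable for efficient estimation at the rate

$$
\varepsilon_n^2=\frac{s\log d}{n}+n^{-2/3}.
$$

The two terms are the familiar minimax rates for sparse linear regression with $s\le d^{1-c}$ (Raskutti et al., 2011) and for a univariate Lipschitz function (Stone, 1982).

**Theorem 1** *Assume (C1)–(C5), and let $(\widehat{\boldsymbol\theta},\widehat\eta)$ minimize (3) over $\Theta_s\times\mathcal H$. With probability at least $1-C\exp(-n\varepsilon_n^2)$,*

$$
\|m_{\widehat{\boldsymbol\theta},\widehat\eta}-m_0\|+\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha_0\|+\min_{1/\kappa\le t\le\kappa}\|\widehat{\boldsymbol\beta}-t\boldsymbol\beta_0\|\le C\varepsilon_n . \tag{4}
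$$

In particular, the unit-length index is estimated with error at most $C\varepsilon_n/\|\boldsymbol\beta_0\|$. Theorem 1 places no condition on $\Lambda$. Its estimator, however, solves a nonconvex problem for each of $\binom ds$ supports.

## 3. Computable Estimation with Ultra-High Dimensional Covariates

### 3.1 An Algorithm without an Initial Estimator

The algorithm uses a step size $\nu$ and a working sparsity $k$.

**Step 0.** Set $\boldsymbol\theta=\mathbf 0$.

**Step 1.** Minimize $R_n(\boldsymbol\theta,\eta)$ over $\eta\in\mathcal H$, and record the pair $(\boldsymbol\theta,\eta)$. Take subgradients $\psi_i\in\partial\ell(y_i,m_{\boldsymbol\theta,\eta}(\mathbf w_i))$ that certify optimality, so that

$$
\sum_{i=1}^n\psi_i\,(\widetilde\eta-\eta)(\mathbf z_i^{\mathrm T}\boldsymbol\beta)\ge0\quad\text{for all }\widetilde\eta\in\mathcal H. \tag{5}
$$

**Step 2.** Compute $\mathbf G=n^{-1}\sum_i\psi_i\mathbf w_i$. Keep the $k$ entries of $\boldsymbol\theta-\nu\mathbf G$ that are largest in absolute value, and set the others to zero. Project the result onto the ball of radius $K$ to obtain the new $\boldsymbol\theta$.

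Run Steps 1 and 2 a total of $n$ times, and return the recorded pair with the smallest value of $R_n$.

Step 1 is a convex quadratic program with $O(n)$ variables and constraints. Indeed, only the values of $\eta$ at zero and at the observed indices matter, and slopes need to be constrained only between neighboring points. The $\psi_i$ are read from the multipliers. We interpolate the fitted values linearly and extend them with slope one. Step 2 takes $O(nd)$ arithmetic operations. The algorithm thus runs in time polynomial in $n$ and $d$.

### 3.2 Global Convergence below the Threshold

**Theorem 2** *Assume (C1)–(C5), and suppose that $\Lambda<1$ or $q=0$. There are constants $\nu$ and $C_0$ such that, with $k=\min(d,\lceil C_0s\rceil)$, the output of the algorithm satisfies (4) with probability at least $1-C\exp(-n\varepsilon_n^2)$.*

Consistency therefore needs only $s\log d=o(n)$.

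**Corollary 1** *In Theorem 2, let $C_1$ be the constant in (4). Suppose every nonzero entry of $\boldsymbol\theta_0$ exceeds $2\kappa C_1\varepsilon_n$ in absolute value. Then, with the same probability, $\{j:|\widehat\theta_j|>C_1\varepsilon_n\}$ is the support of $\boldsymbol\theta_0$.*

**Remark 1** *On this event, any estimator refitted on the selected variables equals its oracle version. For the selected model, (4) also supplies the initial accuracy required in condition (B1) of Zhang, Lian and Yu (2020), provided $\|\boldsymbol\beta_0\|\ge c$ and their spline dimension is $O(1/(s\varepsilon_n^2))$.*

### 3.3 Lower Bounds above the Threshold

We use two standard models of computation.

A *statistical query algorithm with sample size $n$* (Feldman et al., 2017) adaptively submits functions $g(y,\mathbf w)\in[0,1]$. For each, an oracle returns a number whose distance from $Eg$ is at most

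$$
\max\Big\{1/n,\ \sqrt{Eg\,(1-Eg)/n}\Big\}.
$$

A statistic has *degree at most $D$* if it is a sum of square-integrable functions, each involving at most $D$ observations. This includes all polynomials of degree $D$ in the data (Hopkins, 2018; Brennan et al., 2021).

Let $\mathcal B$ be the set of vectors in $\mathbb R^p$ with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Put $N=\min(s,\sqrt p)$.

**Theorem 3** *Fix $\tau$, and consider either of the following cases.*

*(a) $\Lambda>1$ and $L=4$.*

*(b) $\kappa,\gamma>1$, $L\ge2$ is any integer, and $\rho\ge\rho_L$, for a suitable $\rho_L=\rho_L(\kappa,\gamma)<1$.*

*Then there are $K$, $f$, a link $\eta_0$ and constants $c,C$, none depending on $s,p,n$, with the following property. For all $1\le s\le p=q$, there are laws $\mathbb P_{\mathbf b}$, $\mathbf b\in\mathcal B$, and $\mathbb Q$ satisfying (C1)–(C5) with link $\eta_0$ and sparsity $2s$. Under $\mathbb Q$, $\boldsymbol\theta_0=\mathbf 0$. Under $\mathbb P_{\mathbf b}$, $\boldsymbol\beta_0=\boldsymbol\alpha_0=\mathbf b$ and $\|m_0\|\ge c$. For $\mathbf b$ uniform on $\mathcal B$, the following hold.*

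*(i) Take any randomized algorithm making at most $M$ queries to $\mathbb P_{\mathbf b}$ with sample size $n$, and put $\pi=6M\exp(-cNn^{-1/L})$. There is a valid oracle under which any unit vector $\widehat{\mathbf b}$ and any function $\widehat m$ returned by the algorithm satisfy*

$$
P\big(|\widehat{\mathbf b}^{\mathrm T}\mathbf b|\ge p^{-1/4}\big)\le p^{-1/2}+\pi,\qquad P\big(\|\widehat m-m_0\|<\|m_0\|\big)\le\tfrac12+\pi .
$$

*(ii) If $nD^{L-1}\le cN^L$, every statistic $F$ of degree at most $D$ satisfies*

$$
\big(E_{\mathbf b}E_{\mathbb P_{\mathbf b}^n}F-E_{\mathbb Q^n}F\big)^2\le C\,\frac{nD^{L-1}}{N^L}\operatorname{Var}_{\mathbb Q^n}(F).
$$

Thus polynomially many queries fail whenever $n=o\{(N/\log p)^L\}$, and so do tests of degree $O(\log p)$. On the same laws, exhaustive search is consistent once $n\gg s\log p$. By case (b), no growth restriction of the form $s\le n^{c}$ makes the problem tractable for all $\rho<1$.

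The algorithm of Section 3.1 also has a statistical query version. The threshold is therefore sharp within one model of computation, without any complexity conjecture.

**Theorem 4** *Assume (C1)–(C5) and $\Lambda<1$, and fix $\xi\in(0,1)$. There is a polynomial-time statistical query algorithm that makes $O(d)$ queries with sample size $O(s\log^2(2s))$ and, under every valid oracle, satisfies (4) with $\xi$ in place of $\varepsilon_n$. The constants in the $O(\cdot)$ terms may depend on $\xi$.*

## 4. Examples

### 4.1 Example 1

(Mean regression.) Replace (C2) by $E(y\mid\mathbf w)=m_0(\mathbf w)$ and $|y|\le K$. Choose $f$ with $2Kf\le\min(\tau,1-\tau)$, and generate a new response $y'$ as follows. It equals $-K-1$ with probability $\tau-f(y+K)$, is uniform on $[-K,K]$ with probability $2Kf$, and equals $K+1$ otherwise. Then

$$
P(y'\le t\mid\mathbf w)=\tau+f\{t-m_0(\mathbf w)\},\qquad |t|\le K,
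$$

so $y'$ satisfies (C2) with $\gamma=1$. Conversely, if $y'$ satisfies (C2) with $\gamma=1$, then $\{\tau-I(y'\le0)\}/f$ is bounded and has conditional mean $m_0$.

Both sides of the threshold therefore transfer to mean regression with a bounded response. The critical correlation ratio is $2\kappa^{1/4}/(1+\kappa^{1/2})$.

### 4.2 Example 2

(The cost of heterogeneity.) The inequality $\Lambda<1$ is equivalent to $\rho<\rho_*$, where

$$
\rho_*=\frac{1-\gamma h^2}{1+\gamma h^2},\qquad h=\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}. \tag{6}
$$

Table 1 gives some values. Once $\gamma\ge h^{-2}$, there is a gap however weak the dependence in (C5). In contrast, Theorem 2 applies for every $\gamma$ if the link is linear ($\kappa=1$) or the linear part is absent ($q=0$). Heterogeneity causes a gap only when both components are present.

Table 1: The critical correlation ratio $\rho_*$, computed from (6). "None" means that $\Lambda>1$ for every $\rho>0$.

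| | $\gamma=1$ | $\gamma=3$ | $\gamma=10$ | $\gamma=30$ |
|---|---|---|---|---|
| $\kappa=2$ | 0.985 | 0.956 | 0.861 | 0.634 |
| $\kappa=4$ | 0.943 | 0.838 | 0.545 | 0.062 |
| $\kappa=16$ | 0.800 | 0.500 | none | none |
| $\kappa=81$ | 0.600 | 0.143 | none | none |

## 5. Conclusion

For model (1) with a monotone link, one explicit inequality in nonlinearity, heterogeneity and dependence separates two regimes. Below the threshold, an algorithm started at zero matches the rate of exhaustive search in ultra-high dimension. Above it, efficient statistical query algorithms and low-degree tests need polynomially more data.

The lower bounds concern these two classes of procedures, and we have not derived them from a reduction. They are worst-case statements over unknown designs, with $K$ and $f$ chosen according to $(\kappa,\gamma,\rho)$. Particular designs above the threshold may still be easy. The boundary case $\Lambda=1$ and the exact sample exponent for each $\Lambda>1$ remain open.

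## Supplementary Materials

### S.1 Population Inequalities

For $(\boldsymbol\theta,\eta)\in\Theta_d\times\mathcal H$, write $m=m_{\boldsymbol\theta,\eta}(\mathbf w)$ and $u_0=\mathbf z^{\mathrm T}\boldsymbol\beta_0$, and define

$$
U=\eta_0^{-1}\{\eta(\mathbf z^{\mathrm T}\boldsymbol\beta)\}-u_0,\qquad V=\mathbf x^{\mathrm T}(\boldsymbol\alpha-\boldsymbol\alpha_0),
$$

$$
T=U+V,\qquad \bar T=|U|+|V|,\qquad r=m-m_0,\qquad\Delta=\|r\|.
$$

Then $\Delta\le C$. Moreover $r=BU+V$, where $B\in[a,1/a]$ is a secant slope of $\eta_0$. Both $U$ and $B$ are functions of $\mathbf z$.

By (C2) and the definition of $\psi$, for every real $t$,

$$
E\{\psi(y,t)\mid\mathbf w\}=\omega\cdot(t-m_0),\qquad\omega=\omega(\mathbf w,t)\in[f,\gamma f]. \tag{S1}
$$

Integration gives

$$
f\Delta^2/2\le E\{\ell(y,m)-\ell(y,m_0)\}\le\gamma f\Delta^2/2. \tag{S2}
$$

**Lemma 1** *There is $t\in[1/\kappa,\kappa]$ such that $\boldsymbol\theta^*=(t\boldsymbol\beta_0,\boldsymbol\alpha_0)$ satisfies $\|\boldsymbol\theta-\boldsymbol\theta^*\|\le C\Delta$. Also $E\bar T^j\le\Delta^2C^jj^{j/2}$ for all integers $j\ge2$.*

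**Proof.** By (C5),

$$
\Delta^2\ge E\operatorname{Var}(r\mid\mathbf z)=E\operatorname{Var}(V\mid\mathbf z)\ge(1-\rho^2)\|V\|^2 .
$$

Hence $\|V\|$, $\|\boldsymbol\alpha-\boldsymbol\alpha_0\|$ and $\|U\|$ are at most $C\Delta$.

The function $g=\eta^{-1}\circ\eta_0$ has slopes in $[1/\kappa,\kappa]$, and $|\mathbf z^{\mathrm T}\boldsymbol\beta-g(u_0)|\le|r-V|/a$. By (C4), some real $t_1$ satisfies $\|\boldsymbol\beta-t_1\boldsymbol\beta_0\|\le C\Delta$. Consequently $\|t_1u_0-g(u_0)\|\le C\Delta$.

Let $t$ be the point of $[1/\kappa,\kappa]$ nearest to $t_1$. Every secant slope of $u\mapsto t_1u-g(u)$ has absolute value at least $|t_1-t|$. Comparing two independent copies of $u_0$ gives $|t_1-t|\operatorname{Var}(u_0)^{1/2}\le C\Delta$. By (C1), $|t_1-t|\,\|\boldsymbol\beta_0\|\le C\Delta$, which proves the first claim.

Next, $U_0=\eta_0^{-1}\{\eta(tu_0)\}-u_0$ is bounded by $C$, and $|U-U_0|\le\kappa|\mathbf z^{\mathrm T}(\boldsymbol\beta-t\boldsymbol\beta_0)|$. Thus $\|U_0\|\le C\Delta$, and $\bar T$ is at most $|U_0|$ plus a variable with sub-Gaussian norm at most $C\Delta$. The moment bound follows. ∎

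The next lemma is the only place where $\Lambda<1$ is used. Let $\lambda=\kappa^{1/4}$ and $A=(\lambda+1)^2/(4\lambda)$, and take $h$ from (6). Since $A(1-h^2)=1$ and $2A(1+h^2)=\lambda+1/\lambda$, we have the identity

$$
(e^2u+v)(u+v)=A\{(eu+v)^2-h^2(eu-v)^2\},\qquad e\in\{\lambda,1/\lambda\}. \tag{S3}
$$

**Lemma 2** *If $\Lambda<1$ or $q=0$, then $E\{\psi(y,m)T\}\ge c\Delta^2$.*

**Proof.** By (S1), the left side is $E(\omega rT)$. If $q=0$, this equals $E(\omega r^2/B)\ge fa\Delta^2$.

Suppose now that $\Lambda<1$, so $\rho<\rho_*$. Put $A'=fA(1+\gamma h^2)$. For either value of $e$, (S3) gives

$$
\omega(e^2U+V)T\ge fA\{(eU+V)^2-\gamma h^2(eU-V)^2\}=A'\{\rho_*(e^2U^2+V^2)+2eUV\}.
$$

Let $\bar V=E(V\mid\mathbf z)$. Using $2eU\bar V\ge-\rho e^2U^2-\bar V^2/\rho$ and $e^2\ge a$, we obtain

$$
E\{\omega(e^2U+V)T\mid\mathbf z\}\ge A'\{(\rho_*-\rho)aU^2+\rho_*E(V^2\mid\mathbf z)-\bar V^2/\rho\}.
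$$

The right side is the same for both values of $e$. Given $\mathbf z$, the slope $B$ is a convex combination of $\lambda^2$ and $\lambda^{-2}$. The same lower bound therefore holds for $E(\omega rT\mid\mathbf z)$. Taking expectations and applying (C5),

$$
E(\omega rT)\ge A'(\rho_*-\rho)\big(a\|U\|^2+\|V\|^2\big)\ge c\Delta^2 .\qquad∎
$$

### S.2 Uniform Deviation Bounds

Let $P_n$ denote the empirical measure. We use Theorem 5.11 of van de Geer (2000), in the following form. For $K_0>0$ put

$$
\|g\|_{\mathrm B}^2=2K_0^2E\{\exp(|g|/K_0)-1-|g|/K_0\}.
$$

Let $\mathcal G$ be a class with $\sup_{\mathcal G}\|g\|_{\mathrm B}\le R$, and let $H(u)$ be its bracketing entropy for $\|\cdot\|_{\mathrm B}$. There is a universal $C_*$ such that, if $t,C'>0$ satisfy

$$
t\le\min(C'R^2/K_0,\,8R),\qquad \sqrt n\,t\ge C_*\sqrt{C'+1}\,\max\Big\{R,\int_{t/64}^RH(u)^{1/2}du\Big\},
$$

then

$$
P\Big\{\sup_{\mathcal G}|(P_n-P)g|\ge t\Big\}\le C_*\exp\Big\{-\frac{nt^2}{C_*^2(C'+1)R^2}\Big\}. \tag{S4}
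$$

If $E|g|^j\le u^2C^jj!$ for all $j\ge2$, then $\|g\|_{\mathrm B}$ is at most a constant multiple of $u$ once $K_0\ge2C$.

**Lemma 3** *Let $s\le k\le d$, and suppose $\varepsilon^2=k\log d/n+n^{-2/3}$ is below a sufficiently small constant. With probability at least $1-C\exp(-n\varepsilon^2)$, the following hold for all $(\boldsymbol\theta,\eta)\in\Theta_k\times\mathcal H$ and all choices of $\psi_i\in\partial\ell(y_i,m_{\boldsymbol\theta,\eta}(\mathbf w_i))$:*

*(i) $|n^{-1}\sum_i\psi_iT(\mathbf w_i)-E\{\psi(y,m)T\}|\le C\varepsilon(\Delta+\varepsilon)$;*

*(ii) $|(P_n-P)\{\ell(y,m)-\ell(y,m_0)\}|\le C\varepsilon(\Delta+\varepsilon)$;*

*(iii) $|n^{-1}\sum_i\psi_i\mathbf v^{\mathrm T}\mathbf w_i|\le C(\Delta+\varepsilon)$ for all unit vectors $\mathbf v$ with $\|\mathbf v\|_0\le3k$.*

*The constants do not depend on $k$.*

**Proof.** In (i) it suffices to treat the largest and the smallest value of $\psi T$ over the subdifferential. These are fixed functions of $(y,\mathbf w)$, each almost surely equal to $\psi(y,m)T$. The same applies to (iii). Below, $\psi$ denotes any subgradient.

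Fix $\sigma\in[\varepsilon,C]$, and consider the pairs with $\Delta\le\sigma$. Since $|\psi|\le1+f|r|$, the functions in (i) and (ii) are bounded by $C(\bar T+\bar T^2)$. By Lemma 1, we may take $R=C\sigma$.

*A partition.* Let $\xi\in(0,1]$. On $[-2^j,2^j]$, $j\ge0$, the members of $\mathcal H$ are Lipschitz and bounded by $C2^j$. By the usual entropy bound for Lipschitz functions, they fall into at most $\exp(C2^{-j}/\xi)$ sets of uniform diameter $\xi4^{j-1}$. One set suffices when $2^j\ge C/\xi$. Intersecting these partitions gives $\exp(C/\xi)$ cells, within which

$$
|\eta(u)-\eta^\circ(u)|\le\xi(1+|u|)^2\quad\text{for all }u.
$$

Also partition $\Theta_k$ into cells of diameter $\xi/\sqrt k$, each supported on a set $J$ of size $k$. The logarithm of the number of product cells is at most $C\{k\log(d/\xi)+1/\xi\}$.

In each cell that meets $\{\Delta\le\sigma\}$, choose a representative from that set and mark its quantities by $\circ$. The variable

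$$
W=1+|\mathbf z^{\mathrm T}\boldsymbol\beta^\circ|+\bar T^\circ+\Big(k^{-1}\sum_{j\in J}w_j^2\Big)^{1/2}
$$

has sub-Gaussian norm at most $C$, by (C1) and Jensen's inequality. Throughout the cell,

$$
|m-m^\circ|+|T-T^\circ|\le F_\xi:=C\min(\xi W^2,W).
$$

*Brackets.* Let $I_\xi$ be the indicator of $\{|y|\le K,\ |y-[m^\circ]|\le F_\xi\}$. By (C2), $E(I_\xi\mid\mathbf w)\le C\xi W^2$. In the cell, $|\psi|\le CW$ and $|\psi-\psi^\circ|\le I_\xi+fF_\xi$. Therefore

$$
|\psi T-\psi^\circ T^\circ|+|\ell(y,m)-\ell(y,m^\circ)|\le C(WF_\xi+I_\xi\bar T^\circ).
$$

For $j\ge2$,

$$
E(WF_\xi)^j\le C^j\xi^2EW^{2j+2}\le\xi^2C^jj!.
$$

By $\bar T^\circ\le W$ and Hölder's inequality,

$$
E(I_\xi\bar T^\circ)^j\le C\xi E\{(\bar T^\circ)^{3/2}W^{j+1/2}\}\le C\xi\sigma^{3/2}(EW^{4j+2})^{1/4}\le\xi\sigma^{3/2}C^jj! .
$$

Each cell thus lies in a bracket of squared size at most $C(\xi^2+\xi\sigma^{3/2})$. Taking $\xi=c\min(u,u^2\sigma^{-3/2})$ gives

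$$
H(u)\le C\{k\log(dn)+u^{-1}+\sigma^{3/2}u^{-2}\},\qquad\varepsilon\sigma\le u\le C\sigma .
$$

*The deviation bound.* Considering $k\ge n^{1/4}$ and $k<n^{1/4}$ separately, and using $k\le d$, shows that $k\log(dn)\le Cn\varepsilon^2$. Since $\sigma\ge\varepsilon\ge n^{-1/3}$,

$$
\int_{\varepsilon\sigma}^{C\sigma}H(u)^{1/2}du\le C\big(\sqrt n\,\varepsilon\sigma+\sigma^{1/2}+\sigma^{3/4}\log n\big)\le C\sqrt n\,\varepsilon\sigma .
$$

Apply (S4) with $t=C_2\varepsilon\sigma$ and $C'=C_2K_0$, where $C_2$ is a large constant. The condition $t\le8R$ holds because $\varepsilon$ is small. The failure probability is at most $C\exp(-2n\varepsilon^2)$. A union bound over the $O(\log n)$ values $\sigma=2^j\varepsilon$ proves (i) and (ii).

For (iii), partition the vectors $\mathbf v$ in the same way as $\Theta_k$. Enlarge $J$ by their support and add $|\mathbf w^{\mathrm T}\mathbf v^\circ|$ to $W$. The argument above, with $\mathbf v^{\mathrm T}\mathbf w$ in place of $T$ and with $\sigma$ constant, bounds the deviation by $C\varepsilon$. By (S1), the mean is at most $C\Delta$ in absolute value. ∎

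### S.3 Proofs of Theorems 1, 2 and 4

In Theorems 1 and 2 we may assume that $\varepsilon$ is small, because the left side of (4) is always bounded. We work on the event of Lemma 3.

**Proof of Theorem 1.** Consider two pairs in $\Theta_k\times\mathcal H$ with errors $\Delta_1$ and $\Delta_2$, and suppose the first has no larger value of $R_n$. By (S2) and Lemma 3(ii),

$$
f\Delta_1^2/2-C\varepsilon(\Delta_1+\varepsilon)\le\gamma f\Delta_2^2/2+C\varepsilon(\Delta_2+\varepsilon).
$$

Hence

$$
\Delta_1\le C(\Delta_2+\varepsilon). \tag{S5}
$$

Take $k=s$, let the second pair be the truth, and apply Lemma 1. ∎

**Proof of Theorem 2 and Corollary 1.** Let $(\boldsymbol\theta,\eta)$ be a recorded pair.

*The update direction.* Define

$$
\widetilde\eta(u)=\eta(u)+a\big[u-\eta_0^{-1}\{\eta(u)\}\big].
$$

Each secant slope of $\widetilde\eta$ has the form $a+B_1(1-a/B_2)$ with $B_1,B_2\in[a,1/a]$, and so lies in $[a,1/a]$. Also $\widetilde\eta(0)=\eta(0)-(a/B_3)\{\eta(0)-\eta_0(0)\}$ for some $B_3\in[a,1/a]$. This is a convex combination of $\eta(0)$ and $\eta_0(0)$. Thus $\widetilde\eta\in\mathcal H$.

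By definition,

$$
\mathbf w^{\mathrm T}(\boldsymbol\theta-\boldsymbol\theta_0)=T+a^{-1}(\widetilde\eta-\eta)(\mathbf z^{\mathrm T}\boldsymbol\beta).
$$

Combining (5) with Lemmas 2 and 3 gives

$$
\mathbf G^{\mathrm T}(\boldsymbol\theta-\boldsymbol\theta_0)\ge c\Delta^2-C\varepsilon^2,\qquad\max_{|J|\le3k}\|\mathbf G_J\|\le C(\Delta+\varepsilon), \tag{S6}
$$

where $\mathbf G_J$ agrees with $\mathbf G$ on $J$ and is zero elsewhere.

Let $S$ be the support of $\boldsymbol\theta_0$. Let $J$ be the union of $S$, the support of $\boldsymbol\theta$, and the set kept in Step 2. For $\nu\le1$, the vector $\mathbf g=\boldsymbol\theta-\nu\mathbf G_J$ satisfies

$$
\|\mathbf g-\boldsymbol\theta_0\|^2\le\|\boldsymbol\theta-\boldsymbol\theta_0\|^2-(2c\nu-C\nu^2)\Delta^2+C\varepsilon^2. \tag{S7}
$$

*The cost of thresholding.* The thresholded vector $\mathbf g^+$ is obtained by zeroing $\mathbf g$ on the set $Z$ of coordinates that are not kept. If $k=d$, nothing is removed. Otherwise $k\ge C_0s$, and we take $C_0\ge2$.

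With $\boldsymbol\theta^*$ from Lemma 1, put $\Delta_*=\|\mathbf g-\boldsymbol\theta^*\|$. Then $\Delta_*\le C(\Delta+\varepsilon)$. At least $k-s$ kept coordinates lie outside $S$, where $\boldsymbol\theta^*$ vanishes. Hence

$$
g_*:=\max_{j\in Z}|g_j|\le\Delta_*/\sqrt{k-s}.
$$

Since $|\theta_{0j}|\le\kappa|\theta_j^*|$,

$$
\begin{aligned}
\|\mathbf g^+-\boldsymbol\theta_0\|^2-\|\mathbf g-\boldsymbol\theta_0\|^2
&=\sum_{j\in Z}(2g_j\theta_{0j}-g_j^2)\le2\kappa g_*\sum_{j\in Z\cap S}|\theta_j^*|\\
&\le2\kappa g_*(sg_*+\sqrt s\,\Delta_*)\le CC_0^{-1/2}(\Delta^2+\varepsilon^2).
\end{aligned} \tag{S8}
$$

*Summation.* Projection onto the ball does not increase the distance to $\boldsymbol\theta_0$. Choose $\nu$ small and then $C_0$ large. By (S7) and (S8), the next iterate $\boldsymbol\theta^+$ satisfies

$$
\|\boldsymbol\theta^+-\boldsymbol\theta_0\|^2\le\|\boldsymbol\theta-\boldsymbol\theta_0\|^2-c\Delta^2+C\varepsilon^2. \tag{S9}
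$$

Summing over the $n$ iterations shows that some recorded pair has $\Delta^2\le C(n^{-1}+\varepsilon^2)\le C\varepsilon_n^2$. By (S5), the returned pair has $\Delta\le C\varepsilon_n$, and Lemma 1 gives (4).

Finally, (4) implies $|\widehat\theta_j|\le C_1\varepsilon_n$ off $S$ and $|\widehat\theta_j|\ge|\theta_{0j}|/\kappa-C_1\varepsilon_n$ on $S$. This proves the corollary. ∎

**Proof of Theorem 4.** The variables $\ell(y,m)$ and $\psi(y,m)w_j$ have bounded sub-exponential norms. After truncation at $C\log(2/t)$ and rescaling, one query with sample size $Ct^{-2}\log^2(2/t)$ gives the mean of either variable to accuracy $t\le1$.

In Step 1, query the expected loss on a finite net of $\mathcal H$, constructed as in Lemma 3. A net whose size depends only on $\xi$ and the fixed constants yields a link $\eta$ with expected loss within $\xi^4$ of the minimum over $\mathcal H$.

The conditional expected loss has a $\gamma f$-Lipschitz derivative. Comparing $\eta$ with $\eta+\xi^2(\widetilde\eta-\eta)$ therefore gives

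$$
E\{\psi(y,m)(\widetilde\eta-\eta)(\mathbf z^{\mathrm T}\boldsymbol\beta)\}\ge-C\xi^2\quad\text{for all }\widetilde\eta\in\mathcal H .
$$

In Step 2, let $\mathbf G$ estimate $E\{\psi(y,m)\mathbf w\}$ to accuracy $\xi^2/\sqrt k$ in each coordinate. By Lemma 2 and (S1), the inequalities (S6) hold with $\xi$ in place of $\varepsilon$. Hence so does (S9).

Run $\lceil\xi^{-2}\rceil$ iterations, and return the pair with the smallest expected loss, estimated to accuracy $\xi^2$. By (S2) it has $\Delta\le C\xi$, and Lemma 1 completes the proof. ∎

### S.4 Construction of the Hard Distributions

Put $\delta=(\gamma-1)/(\gamma+1)$. From now on, $(U,V)$ denotes a random point of the plane.

A *hidden pair of order $L$* consists of an odd link $\eta$ with slopes in $[a,1/a]$, an odd function $\zeta:\mathbb R^2\to[-1,1]$, and a centrally symmetric law for $(U,V)$ with a bounded, compactly supported density. Write

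$$
r=\eta(U)+V,\qquad\varphi=r+\delta\zeta|r|,\qquad\Sigma=\operatorname{Cov}(U,V),
$$

where $\Sigma$ is the $2\times2$ covariance matrix. We require:

**(H1)** $\|E(V\mid U)\|\le\rho\|V\|$.

**(H2)** The moments of $(U,V)$ of degree less than $L$ equal those of the centered normal law with covariance $\Sigma$.

**(H3)** $E\{\zeta P(U,V)\}=E\{\varphi P(U,V)\}=0$ for every polynomial $P$ of degree less than $L$.

By symmetry, (H3) needs to be checked only for monomials of odd degree.

**Lemma 4** *If $\Lambda>1$, there is a hidden pair of order 4.*

**Proof.** As the slope ratio increases from 1 to $\kappa$, the expression for $\rho_*$ in (6) decreases continuously from 1 to a value below $\rho$. We can therefore choose $\kappa'\in(1,\kappa)$ and $\rho'\in(0,\rho)$ with $\Lambda(\kappa',\gamma,\rho')=1$. In this proof, $\lambda$, $h$ and $A$ are computed from $\kappa'$, while $a=\kappa^{-1/2}$ as before. Thus $a<\lambda^{-2}<\lambda^2<1/a$.

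*Step 1: a self-similar link.* Start from $\eta(1)=1$ and move to the right.

- Use slope $1/a$ until $\eta(u)/u=\lambda^2$, at $u=u_+$.
- Then use slope $a$ until $\eta(u)/u=\lambda^{-2}$, at $u=u_-$.
- Then use slope $1/a$ until $\eta(u)/u=1$, at $u=R$.

Extend $\eta$ by $\eta(Ru)=R\eta(u)$ and $\eta(-u)=-\eta(u)$. The resulting function is continuous and has slopes in $[a,1/a]$. The middle segment lies on a line that misses the origin. Its dilates therefore lie on infinitely many distinct lines.

*Step 2: the equality case of Lemma 2.* Let $U$ take the values $u_+$ and $u_-$, with $e=\lambda$ and $e=1/\lambda$ respectively. Then $r=e^2U+V$. Given $U$, set

$$
(V,\omega)=\begin{cases}(eU,\ 1-\delta)&\text{with probability }(1-\rho')/2,\\ (-eU,\ 1+\delta)&\text{with probability }(1+\rho')/2.\end{cases}
$$

Then $\|E(V\mid U)\|=\rho'\|V\|$. Since $r\ne0$, we can choose $\zeta\in\{-1,1\}$ at each of the four points so that $\varphi=\omega r$. By (S3) and $\Lambda(\kappa',\gamma,\rho')=1$,

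$$
E\{\varphi\cdot(U+V)\mid U\}=2Ae^2U^2\{(1-\delta)(1-\rho')-h^2(1+\delta)(1+\rho')\}=0 .
$$

Because $r-(U+V)=(e^2-1)U$, it follows that

$$
(e^2-1)E(\varphi U\mid U)=E(\omega r^2\mid U)>0.
$$

So $E(\varphi U\mid U)$ has opposite signs at $u_+$ and $u_-$. Choose the probabilities of these two values to make $E(\varphi U)=0$. Then $E(\varphi V)=0$ as well. Let $\mu_0$ be the resulting law of $(U,V,\zeta)$.

*Step 3: every moment defect can be corrected.* Let $\mathcal M$ be the cone of finite, compactly supported measures on triples $(u,v,\zeta)\in\mathbb R^2\times[-1,1]$ whose $(u,v)$-marginal has a bounded density. Let $\Phi(u,v,\zeta)\in\mathbb R^{12}$ list the functions $\zeta P$ and $\varphi P$, where $P$ runs over the six monomials in $(u,v)$ of degree 1 or 3. We claim that

$$
\Big\{\int\Phi\,d\mu:\mu\in\mathcal M\Big\}=\mathbb R^{12}. \tag{S10}
$$

If not, this convex cone lies in a half-space through the origin. By continuity, there are then polynomials $P_1,P_2$, not both zero, with $\zeta P_1+\varphi P_2\ge0$ everywhere.

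Setting $\zeta=0$ gives $\{\eta(u)+v\}P_2(u,v)\ge0$. The first factor changes sign across the curve $v=-\eta(u)$, so $P_2$ vanishes on that curve. By Step 1, $P_2$ vanishes on infinitely many lines, and hence $P_2=0$. Setting $\zeta=\pm1$ now gives $P_1=0$. This contradiction proves (S10).

*Step 4: the corrections are cheap.* Call $\int(u^2+v^2)\,d\mu$ the cost of $\mu$. By (S10), for each coordinate $i$ and each sign there is $\mu_{i,\pm}\in\mathcal M$ for which $\int\Phi\,d\mu_{i,\pm}$ is the corresponding signed unit vector.

Under the dilation $(u,v)\mapsto R^j(u,v)$, $j\in\mathbb Z$, coordinate $i$ of $\Phi$ is multiplied by $R^{jd_i}$. Here $d_i\in\{1,3\}$ for the functions $\zeta P$, and $d_i\in\{2,4\}$ for the functions $\varphi P$.

Dilate $\mu_{i,\pm}$ and multiply its mass by $R^{-jd_i}$. This preserves $\int\Phi\,d\mu_{i,\pm}$ and multiplies the cost by $R^{j(2-d_i)}$. Any coordinate with $d_i\ne2$ can therefore be corrected at arbitrarily small cost. The only coordinates with $d_i=2$ are $\varphi u$ and $\varphi v$, and their integrals vanish under $\mu_0$.

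Let $\mu_t\in\mathcal M$ be obtained from $\mu_0$ by adding independent uniform variables on $[-t,t]$ to $u$ and $v$. The integrals of $\varphi u$ and $\varphi v$ under $\mu_t$ tend to zero with $t$, and so does the cost of correcting them. For some $t<|u_+-u_-|/2$, we can thus find $\mu'\in\mathcal M$ such that

$$
\int\Phi\,d(\mu_t+\mu')=\mathbf 0,\qquad\int v^2d\mu'\le(\rho^2-\rho'^2)\int v^2d\mu_0 .
$$

*Step 5: the correlation ratio.* The functional

$$
\Gamma(\mu)=\sup_g\int\{2g(u)v-g(u)^2\}\,d\mu=\int\{E_\mu(v\mid u)\}^2d\mu
$$

is subadditive and is at most $\int v^2d\mu$. Under $\mu_t$, the two clusters of $u$ are disjoint, and $v$ is independent of $u$ within each. Hence $\Gamma(\mu_t)=\Gamma(\mu_0)=\rho'^2\int v^2d\mu_0$. For $\mu=\mu_t+\mu'$, it follows that

$$
\Gamma(\mu)\le\rho^2\int v^2d\mu_0\le\rho^2\int v^2d\mu .
$$

Add to $\mu$ its reflection under $(u,v,\zeta)\mapsto-(u,v,\zeta)$, and normalize to a probability measure. Subadditivity gives (H1). Since $\Phi$ is even under the reflection, its integral is still zero.

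Finally, replace $\zeta$ by its conditional mean given $(U,V)$, which is an odd function with values in $[-1,1]$. As $\Phi$ is affine in $\zeta$, (H3) holds. For $L=4$, (H2) follows from symmetry and the definition of $\Sigma$. ∎

**Lemma 5** *Let $\kappa,\gamma>1$ and $L\ge2$. For some $\rho_L<1$, there is a hidden pair of order $L$ whenever $\rho\ge\rho_L$.*

**Proof.** Restrict the standard normal density to a long symmetric interval. Restore its moments of degrees $0,\dots,L-1$ by adding an even polynomial on $[-1,1]$. The coefficients of this polynomial tend to zero as the interval grows. We thus obtain a bounded symmetric density with compact support that is positive on $[-1,1]$. Let $U$ and $Z$ be independent with this density.

Choose a nonzero, smooth, odd function $g$ supported in $[-1/2,1/2]$ with $E\{g(U)U^j\}=0$ for $j<L$. This is possible because there are only finitely many linear constraints. Scale $g$ so that $\eta(u)=u+g(u)$ has slopes in $[a,1/a]$.

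For $\sigma>0$ put $V=-U+\sigma Z$. Then (H2) holds, $r=g(U)+\sigma Z$, and (H1) holds with $\rho_L=(1+\sigma^2)^{-1/2}$.

Let $P$ range over the monomials in $(U,Z)$ of odd degree less than $L$. Condition (H3) becomes

$$
E(\zeta P)=0,\qquad E(\zeta|r|P)=-\delta^{-1}\sigma E(ZP). \tag{S11}
$$

At $\sigma=0$, the functions $P$ and $|r|P$ are linearly independent. Indeed, a relation $P_1+|g|P_2=0$ forces $P_1=0$ on an open set where $g$ vanishes, and then $P_2=0$.

Their Gram matrix therefore has a bounded inverse for small $\sigma$. So (S11) has a solution $\zeta$ in their span that is $O(\sigma)$ uniformly on the support. This solution is odd. Choose $\sigma$ small enough that $|\zeta|\le1$ there, and set $\zeta=0$ elsewhere. ∎

### S.5 Proof of Theorem 3

Take a hidden pair from Lemma 4 in case (a), and from Lemma 5 in case (b). Set $\eta_0=\eta$. The matrix $\Sigma$ is positive definite because $(U,V)$ has a density.

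*The covariates.* Under $\mathbb Q$, let the pairs $(z_j,x_j)$, $j\le p$, be independent centered normal vectors with covariance $\Sigma$. Under $\mathbb P_{\mathbf b}$, let $(\mathbf z^{\mathrm T}\mathbf b,\mathbf x^{\mathrm T}\mathbf b)=(U,V)$. Independently, let the projections of $\mathbf z$ and $\mathbf x$ onto $\mathbf b^\perp$ have the same joint law as under $\mathbb Q$.

For a large constant $K$, conditions (C1), (C3) and (C4) hold, and $|r|\le K$. To check (C5), write $\mathbf v=t\mathbf b+\mathbf v_\perp$ with $\mathbf v_\perp\perp\mathbf b$. Then

$$
E(\mathbf x^{\mathrm T}\mathbf v\mid\mathbf z)=tE(V\mid U)+(\Sigma_{12}/\Sigma_{11})\,\mathbf z^{\mathrm T}\mathbf v_\perp .
$$

The two terms are orthogonal, and $\Sigma_{12}^2/\Sigma_{11}\le\|E(V\mid U)\|^2\le\rho^2\Sigma_{22}$. The squared norm is thus at most $\rho^2\Sigma_{22}\|\mathbf v\|^2=\rho^2\|\mathbf x^{\mathrm T}\mathbf v\|^2$. The same bound holds under $\mathbb Q$.

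*The response.* Choose $\bar f>0$ with $4K\bar f<\min(\tau,1-\tau)$. Under $\mathbb P_{\mathbf b}$, let the conditional density of $y$ be

$$
\begin{cases}
\tau-\bar fK+\bar f(K\delta\zeta-\varphi)&\text{on }[-K-1,-K),\\
\bar f(1-\delta\zeta)&\text{on }[-K,0),\\
\bar f(1+\delta\zeta)&\text{on }[0,K],\\
1-\tau-\bar fK-\bar f(K\delta\zeta-\varphi)&\text{on }(K,K+1].
\end{cases} \tag{S12}
$$

These values are positive because $|\varphi|\le2K$, and the density integrates to one. Its integral up to zero is $\tau-\bar f\varphi$, and its signed integral from zero to $r$ is $\bar f\varphi$. So the $\tau$-th conditional quantile is

$$
r=\eta_0(\mathbf z^{\mathrm T}\mathbf b)+\mathbf x^{\mathrm T}\mathbf b .
$$

Condition (C2) holds with $f=\bar f(1-\delta)$, and $\|m_0\|=\|r\|$ is a positive constant.

Under $\mathbb Q$, let $y$ be independent of $\mathbf w$, with the density (S12) at $\zeta=\varphi=0$. Then (C2) holds with $m_0=0$.

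The rest of the proof is the standard passage from matched moments to computational lower bounds (Feldman et al., 2017; Diakonikolas et al., 2017; Brennan et al., 2021). We give the details.

*Pairwise correlations.* The density (S12) is affine in $(\zeta,\varphi)$. By (H2) and (H3), $y$ has the same law under $\mathbb P_{\mathbf b}$ and $\mathbb Q$. Moreover, the conditional moments of $(U,V)$ given $y$ are the normal ones in all degrees below $L$.

The likelihood ratio $\mathcal L_{\mathbf b}=d\mathbb P_{\mathbf b}/d\mathbb Q$ is a fixed bounded function of $y$ and

$$
\mathbf Y_{\mathbf b}=\Sigma^{-1/2}(\mathbf z^{\mathrm T}\mathbf b,\mathbf x^{\mathrm T}\mathbf b)^{\mathrm T}.
$$

For each $y$, the Hermite expansion of $\mathcal L_{\mathbf b}-1$ in $\mathbf Y_{\mathbf b}$ has no terms of degree below $L$. Under $\mathbb Q$, the vectors $\mathbf Y_{\mathbf b}$ and $\mathbf Y_{\mathbf b'}$ are standard normal with cross-covariance $(\mathbf b^{\mathrm T}\mathbf b')\mathbf I_2$. Mehler's formula gives

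$$
\chi(\mathbf b,\mathbf b'):=E_{\mathbb Q}\{(\mathcal L_{\mathbf b}-1)(\mathcal L_{\mathbf b'}-1)\}=\sum_{j\ge L}c_j(\mathbf b^{\mathrm T}\mathbf b')^j,
$$

where $c_j\ge0$ and $\sum_jc_j\le C$.

Let $\mathbf b,\mathbf b'$ be independent and uniform on $\mathcal B$. The size $O$ of the intersection of their supports is hypergeometric, and its moment generating function is bounded by the binomial one. For $|t|\le1$,

$$
E\exp(ts\,\mathbf b^{\mathrm T}\mathbf b')=E(\cosh t)^O\le\{1+(s/p)(\cosh t-1)\}^s\le\exp(t^2s^2/p).
$$

Take $t=\pm N/s$ and put $X=N|\mathbf b^{\mathrm T}\mathbf b'|$. We obtain

$$
E\exp(X)\le6,\qquad|\chi(\mathbf b,\mathbf b')|\le C(X/N)^L. \tag{S13}
$$

*Part (i).* Fix a query $g$. Let $\mathcal A$ be the set of $\mathbf b$ for which $t_{\mathbf b}=E_{\mathbb P_{\mathbf b}}g-E_{\mathbb Q}g$ exceeds the oracle's tolerance. Suppose $\mathcal A$ has probability $\pi_0>0$. For $\mathbf b\in\mathcal A$,

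$$
0<\operatorname{Var}_{\mathbb Q}(g)\le E_{\mathbb Q}g\,(1-E_{\mathbb Q}g)\le E_{\mathbb P_{\mathbf b}}g\,(1-E_{\mathbb P_{\mathbf b}}g)+t_{\mathbf b}\le2nt_{\mathbf b}^2 .
$$

Average the identity $t_{\mathbf b}=E_{\mathbb Q}\{(\mathcal L_{\mathbf b}-1)(g-E_{\mathbb Q}g)\}$ over $\mathcal A$, and apply the Cauchy–Schwarz inequality. This yields

$$
\frac1{2n}\le E(\chi\mid\mathbf b,\mathbf b'\in\mathcal A)\le CN^{-L}\{\log(6/\pi_0^2)\}^L .
$$

The last step uses (S13) and the resulting bound $P(X>t\mid\mathbf b,\mathbf b'\in\mathcal A)\le6\exp(-t)/\pi_0^2$. Hence $\pi_0\le3\exp(-cNn^{-1/L})$. The same bound holds for deviations of the opposite sign.

Let the oracle answer $E_{\mathbb Q}g$ whenever that answer is valid, and $E_{\mathbb P_{\mathbf b}}g$ otherwise. Fix the algorithm's internal randomness, and consider the run in which every answer is $E_{\mathbb Q}g$. This run does not depend on $\mathbf b$. By a union bound, the actual run coincides with it except with probability $\pi$.

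It remains to consider a fixed output. A fixed unit vector $\widehat{\mathbf b}$ satisfies $E(\widehat{\mathbf b}^{\mathrm T}\mathbf b)^2=1/p$, so Markov's inequality gives the first claim. The laws $\mathbb P_{\mathbf b}$ and $\mathbb P_{-\mathbf b}$ have the same design and opposite quantile functions. By the triangle inequality, a fixed $\widehat m$ satisfies $\|\widehat m-m_0\|<\|m_0\|$ for at most one of them. This gives the second claim.

*Part (ii).* Expand $\prod_i\mathcal L_{\mathbf b}(y_i,\mathbf w_i)$ into products of the centered factors $\mathcal L_{\mathbf b}(y_i,\mathbf w_i)-1$, and average over $\mathbf b$. Terms indexed by different sets of observations are orthogonal under $\mathbb Q^n$. Terms with more than $D$ factors are orthogonal to $F$. By the Cauchy–Schwarz inequality, the squared difference of means is at most $\operatorname{Var}_{\mathbb Q^n}(F)$ times

$$
\sum_{j=1}^D\binom njE\chi^j\le6\sum_{j=1}^D\Big(\frac{Cn}{N^L}\Big)^j\frac{(Lj)!}{j!}\le6\sum_{j=1}^D\Big\{\frac{Cn(LD)^{L-1}}{N^L}\Big\}^j .
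$$

Here we used $EX^{Lj}\le6\,(Lj)!$, which follows from (S13). When $nD^{L-1}\le cN^L$, the last sum is at most twice its first term. ∎
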